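# How far must a modification strategy look? Local repair against re-optimization for the probabilistic maximum independent set

Claude

*Autonomous unpublished manuscript*

## Résumé

Les sommets d'un graphe connu sont présents indépendamment les uns des autres. Nous comparons la réoptimisation du stable aux stratégies de rayon $r$, adaptées à l'instance et sans limite de temps de calcul. Dans les graphes bipartis, le rapport au pire cas est $1-\Theta(1/r)$, alors qu'il vaut $1/2$ pour les cinq stratégies de Murat et Paschos. Dans les graphes quelconques à probabilité uniforme $p$, il vaut $p$ pour tout rayon fixé.

## Abstract

The vertices of a known graph are present independently with given probabilities, and an independent set of the present subgraph is required. We compare re-optimization with strategies of radius $r$, which accept or reject each vertex after seeing only the present subgraph within distance $r$ of it. A strategy may be tailored to the graph and the probabilities, and its running time is not restricted.

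In bipartite graphs, we prove that the worst-case ratio of expected sizes is $1-\Theta(1/r)$, with constants independent of the order, the degrees and the probabilities. By contrast, each of the five strategies of Murat and Paschos has worst-case ratio exactly $1/2$ in bipartite graphs, even with its best a priori solution. In general graphs with identical probabilities $p$, the worst-case ratio is exactly $p$ for every fixed radius.

**Keywords:** a priori optimization, independent set, bipartite graph, local algorithm, martingale.

## 1 Introduction

In a priori optimization [2], a large instance is known in advance, but only a random part of it will have to be solved. One prepares a solution beforehand and adapts it once that part is revealed. The alternative, re-optimization, solves the revealed part from scratch.

In the probabilistic maximum independent set problem of Murat and Paschos [9], an instance is a graph $G=(V,E)$ with probabilities $(p_v)_{v\in V}$, not all zero. The set $I$ of present vertices contains each $v$ independently with probability $p_v$. Writing $\alpha^*$ for the independence number, re-optimization has value
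$$\mathrm{REOPT}(G)=\mathbb E\,\alpha^*(G[I]).$$

Five strategies, U1 to U5, are proposed in [9] for adapting an a priori independent set to $G[I]$. Three of them, U1, U5 and U4, decide on a vertex by looking at distance 0, 1 and 2 from it. We ask how far one must look in order to do nearly as well as re-optimization.

**Definition 1.** A *strategy* for an instance is a map $\mathrm U$ assigning to every $I\subseteq V$ an independent set $\mathrm U(I)$ of $G[I]$. Its *functional* is $\mathbb E|\mathrm U(I)|$. It has *radius* $r$ if, for $v\in I$, membership of $v$ in $\mathrm U(I)$ depends only on $v$ and on the set of vertices within distance $r$ of $v$ in $G[I]$. The largest functional of a strategy of radius $r$ is denoted by $\mathrm{OPT}_r(G)$.

**Remark 1.** A strategy may use any data prepared from $G$ and the probabilities, and it need not keep the present part of a fixed independent set. Definition 1 restricts information about $I$. It does not restrict computation, and we make no claim about running times.

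When the rule does not know $G$, bounded radius is not enough. Göös and Suomela [6] show that near-optimal vertex covers, and hence near-optimal independent sets, require radius $\Omega(\log|V|)$ even in 2-coloured graphs of maximum degree 3. For unbounded degrees, even a constant ratio for vertex cover requires unbounded radius [7].

The model closest to ours is that of Censor-Hillel, Dudeja and Giakkoupis [5], where $G$ is known and its *edges* are random. In $\mathrm{poly}(1/\varepsilon)$ rounds they obtain ratio $2+\varepsilon$ for vertex cover. They identify the local computation of a near-optimal cover of a sparse subgraph as an obstacle to doing better. Also for random edges, van den Brand et al. [3] obtain ratio $1+\varepsilon$ by selecting a sparse subgraph a priori, but they then solve it globally. In [12], a random matching is imitated locally, with a radius depending on a degree bound. Our results concern random vertices and give only an additive guarantee for vertex cover, so they do not formally contain these ones.

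We prove the following.

- In bipartite graphs, radius $r$ achieves $(1-O(1/r))\,\mathrm{REOPT}$, for all degrees and all probabilities (theorem 2). The order $1/r$ is optimal, already on paths (theorem 3).
- In bipartite graphs, each of U1, …, U5 has worst-case ratio exactly $1/2$ against re-optimization, even with its best a priori solution (theorem 1).
- In general graphs with identical probabilities $p$, no fixed radius improves on the worst-case ratio $p$ of U1 (theorem 4).

To our knowledge, it was not known that a radius depending only on $\varepsilon$ gives ratio $1-\varepsilon$ in bipartite graphs.

The proof of theorem 2 lets each vertex forecast its value in a near-optimal global solution, and average these forecasts over many radii. The views of adjacent vertices interlace, so their averages nearly agree. Taking the worst neighbour costs a logarithmic factor, which we remove by a dichotomy. Either few vertices are tightly tied to a given vertex, and they can share their views, or many are, and then independence forces its value to be almost known.

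Several ingredients have precedents. Conditional expectations of an optimal cover are used in [5], and interlaced forecasts occur in agreement protocols [1]. Lemma 1 uses lattice monotonicity [10] to obtain a solution of low sensitivity, in the spirit of [11]. Lemma 3 is an analogue for random vertices of the sparsification in [3], with a different proof. The weights of lemma 4 are inspired by the gentle partitions of unity of [8].

Throughout, $P=\sum_v p_v$ and $\Gamma(v)$ is the set of neighbours of $v$ in $G$. The sides of a bipartite graph are $V_1$ and $V_2$. Since both are independent, such a graph satisfies
$$P/2\le \mathrm{REOPT}(G)\le P. \tag{1}$$
For a function $f$ of $I$, put $\Delta_w f(I)=f(I\cup\{w\})-f(I\setminus\{w\})$. Put also $\varphi(a)=\min\{1,\max\{0,a\}\}$. All constants hidden in $O(\cdot)$ are absolute.

## 2 The five strategies and a first result

### 2.1 Strategies U1 to U5

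We use the definitions of [9, section 2]. Given an a priori independent set $S$, each strategy starts from $S\cap I$. The *residual graph* is $G[I]$ with $S\cap I$ and its neighbours deleted.

- U1 adds nothing.
- U2 repeatedly adds a vertex of minimum degree in the residual graph, and deletes it together with its neighbours.
- U3 does the same, but always uses the degrees of the initial residual graph.
- U4 adds the isolated vertices of the residual graph.
- U5 adds the isolated vertices of $G[I]$.

Ties are broken arbitrarily. The functional of U$j$ is written $E_S^{\mathrm Uj}$.

### 2.2 Their ratio in bipartite graphs

**Theorem 1.** *For $j=1,\dots,5$, the infimum of $\max_S E_S^{\mathrm Uj}/\mathrm{REOPT}(G)$ over bipartite instances is $1/2$. Here $S$ may range over all independent sets or over the maximal ones.*

**Proof.** A maximal independent set containing the side of larger total probability has functional at least $P/2$. By (1), the infimum is at least $1/2$.

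For the converse we join two copies of a classical bad example for the greedy algorithm. Fix $k\ge2$ and a large multiple $n$ of $k^2$. For $i=1,2$, take a set $D_i\subseteq V_i$ of $n$ vertices of probability $k^3/n$, divided into $k^2$ equal blocks. On the opposite side add *guards* of probability 1. Each block has one private guard adjacent to all its vertices, and $k^2$ further guards are adjacent to all of $D_i$.

Between $D_1$ and $D_2$ put at most $2n^2/k^7$ edges, in such a way that any two subsets of $D_1$ and $D_2$ of size at least $n/k^4$ are joined by an edge. This is possible. If each edge is drawn with probability $k^{-7}$, the first condition holds with probability at least $1/2$, and the second fails with probability at most $4^n\exp(-n^2/k^{15})$.

The expected number of present edges between $D_1$ and $D_2$ is at most $2/k$. Hence $\mathrm{REOPT}(G)\ge 2k^3-2/k$.

Let $S$ be independent. Exchanging the indices if necessary, $|S\cap D_1|<n/k^4$. Consider the event that

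- $S\cap I\cap D_1$ is empty;
- no edge between $D_1$ and $D_2$ is present;
- every block of $D_1$ has at most $k^2$ present vertices.

By the inequalities of Markov and Chebyshev, it fails with probability at most $1/k+2/k+k^3/(k^2-k)^2\le 7/k$.

On this event, no strategy selects a vertex of $D_1$. Indeed, suppose $v$ is the first one selected. Until then, a guard of $D_1$ can leave the residual graph only by entering the solution. So all $k^2+1$ guards adjacent to $v$ are still in the residual graph. Thus $v$ is not isolated, which excludes U4 and U5. Its private guard has degree at most $k^2$, so U2 and U3 would have selected that guard before $v$.

By the Cauchy–Schwarz inequality,
$$E_S^{\mathrm Uj}\le k^3+4k^2+\sqrt{(k^6+k^3)\,7/k}.$$
Letting $k\to\infty$ proves the theorem. ∎

## 3 The a priori data in bipartite graphs

Sections 3 to 5 prove our main result.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every $r\ge1$ and every bipartite graph $G$ with arbitrary vertex probabilities,*
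$$\mathrm{OPT}_r(G)\ge\Big(1-\frac{c_0}{r}\Big)\mathrm{REOPT}(G).$$

In these sections $G$ is bipartite, $0<\varepsilon\le1/2$, and
$$L=2/\varepsilon^2,\qquad K=L^2/\varepsilon^3 .$$

### 3.1 A stable reference solution

**Lemma 1.** *There is a map $I\mapsto x(I)\in[0,1]^V$ such that*

*(a) the support of $x(I)$ is an independent set of $G[I]$;*

*(b) $\sum_v\mathbb E x_v\ge \mathrm{REOPT}(G)-3\varepsilon P$;*

*(c) $\sum_v|\Delta_w x_v(I)|\le L$ for all $w$ and $I$.*

**Proof.** Put $b(S)=|S\cap V_1|-|S\cap V_2|$. For $t\in[0,\varepsilon]$, give $S$ the weight $|S|+t\,b(S)$. Let $W_t(I)$ be the maximum weight of an independent set of $G[I]$.

Write $S\preceq S'$ if $S\cap V_1\subseteq S'\cap V_1$ and $S\cap V_2\supseteq S'\cap V_2$. The join $S\vee S'$ is the union on $V_1$ and the intersection on $V_2$. The meet $S\wedge S'$ is the reverse. The join and meet of two independent sets are independent, and together they have the same total weight as the two sets. So the optimal sets of $G[I]$ have a greatest element $S_t(I)$.

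Let $w\notin I$, $S=S_t(I)$ and $S'=S_t(I\cup\{w\})$.

- If $w\in V_1$, then $S\wedge S'\subseteq I$. Hence $S\vee S'$ is optimal for $I\cup\{w\}$, and $S\preceq S'$.
- If $w\in V_2$, then $S\vee S'\subseteq I$ and $S\wedge S'\subseteq I\cup\{w\}$. Hence $S\vee S'$ is optimal for $I$, and $S'\preceq S$.

Therefore $|S\triangle S'|=\pm(b(S')-b(S))$, with a sign independent of $t$. Except at finitely many $t$, the quantity $b(S')-b(S)$ is the derivative of the piecewise linear function $W_t(I\cup\{w\})-W_t(I)$, whose values lie in $[0,2]$. It follows that $\int_0^\varepsilon|S\triangle S'|\,dt\le2$.

Let $z_v(I)$ be the fraction of $t\in[0,\varepsilon]$ for which $v\in S_t(I)$. Then $z_u+z_v\le1$ on edges and $\sum_v|\Delta_wz_v|\le2/\varepsilon$. Comparing $S_t(I)$ with a maximum independent set gives $\sum_v z_v\ge\alpha^*(G[I])-2\varepsilon|I|$.

For $s\in[0,1]$, put
$$x_v=\varphi\Big(\frac{z_v-s}{\varepsilon}\Big)\quad(v\in V_1),\qquad x_v=\varphi\Big(\frac{z_v-(1-s)}{\varepsilon}\Big)\quad(v\in V_2).$$
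Properties (a) and (c) hold for every $s$. For $v\in I$, the mean of $x_v$ over $s$ is at least $z_v-\varepsilon$. So some fixed $s$ satisfies (b). ∎

### 3.2 Bounds for its covariances

Put $J_u=\sum_w p_w|\Delta_wx_u|$. By lemma 1(c),
$$\sum_uJ_u\le LP. \tag{2}$$
A *cylinder* is an event prescribing the presence or absence of some of the vertices.

**Lemma 2.** *For every vertex $u$ and every cylinder $Q$ of positive probability,*
$$\sum_{c\in V}|\mathrm{Cov}(x_u,x_c\mid Q)|\le L\,\mathbb E[J_u\mid Q].$$

**Proof.** The left side equals $\mathrm{Cov}(x_u,g\mid Q)$ for some $g=\sum_c\pm x_c$, and $|\Delta_wg|\le L$. Condition on $Q$ and reveal the other vertices one at a time. Revealing $w$ changes the conditional expectation of any $f$ by $(\mathbf 1_{w\in I}-p_w)\,\mathbb E[\Delta_wf\mid\text{past}]$. By orthogonality of martingale increments,
$$\mathrm{Cov}(x_u,g\mid Q)=\sum_wp_w(1-p_w)\,\mathbb E\Big[\mathbb E[\Delta_wx_u\mid\text{past}]\;\mathbb E[\Delta_wg\mid\text{past}]\ \Big|\ Q\Big],$$
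where $w$ runs over the vertices not prescribed by $Q$. This is at most $L\,\mathbb E[J_u\mid Q]$. ∎

### 3.3 A sparse a priori set

**Lemma 3.** *There is a set $C\subseteq V$ such that $\sum_{v\in\Gamma(u)\cap C}p_v\le K$ for all $u\in C$, and*
$$\sum_{v\in C}\mathbb Ex_v\ge\mathrm{REOPT}(G)-5\varepsilon P.$$

**Proof.** Let $C_0=\{v:\mathbb Ex_v\ge\varepsilon p_v\}$ and $\delta_u=\sum_{v\in\Gamma(u)\cap C_0}p_v$. On an edge $uv$ we have $x_ux_v=0$, so $|\mathrm{Cov}(x_u,x_v)|=\mathbb Ex_u\,\mathbb Ex_v$. Lemma 2 and (2) give
$$\varepsilon^2\sum_{u\in C_0}p_u\delta_u\le L^2P.$$
Take $C=\{u\in C_0:\delta_u\le K\}$. The vertices of $C_0\setminus C$ have total probability at most $\varepsilon P$. So each of $V\setminus C_0$ and $C_0\setminus C$ contributes at most $\varepsilon P$ to the sum in lemma 1(b). ∎

## 4 Strategy U6

Let $h$ be an integer larger than a suitable absolute constant, and set
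$$T=h^{12},\qquad \varepsilon=1/T,\qquad \lambda=h^{-3},\qquad m=3h+1,\qquad N=h^{51}.$$
Then $\ln K=O(\ln h)$ and $L^2/N\le h^{-2}$. Fix $x$ and $C$ as in section 3.

### 4.1 Views and forecasts

The strategy looks only at $G'=G[I\cap C]$. Let $d$ be the distance in $G'$. For $v\in C$, let $B_R(v)$ be the ball of radius $R$ about $v$ in $G'$, taken to be empty if $v$ is absent. Let $\mathcal F_v^R$ be the $\sigma$-algebra generated by $B_R(v)$. We call its atoms *cells*, and use two facts about them.

**(F1)** Every cell is a cylinder. For a nonempty ball, it requires the vertices of the ball to be present, and all other neighbours in $C$ of its vertices at distance less than $R$ from $v$ to be absent.

**(F2)** If $d(u,c)\le k$ for the outcome $I$, then the cell of $\mathcal F_u^{R+k}$ containing $I$ is included in the cell of $\mathcal F_c^R$ containing $I$. Indeed, every path of length at most $R$ from $c$ lies in $B_{R+k}(u)$.

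The *early* and *late forecasts* made by $v$ for a function $f$ of $I$ are
$$A_vf=\frac1T\sum_{R=T+1}^{2T}\mathbb E[f\mid\mathcal F_v^R],\qquad A'_vf=\frac1T\sum_{R=4T+1}^{5T}\mathbb E[f\mid\mathcal F_v^R].$$
On cells of probability zero, conditional expectations are set to 0.

### 4.2 Weights for sharing forecasts

For a graph $H$, write $d_H$ for its distance and $B_R^H$ for its balls. The following deterministic lemma is proved in appendix A.

**Lemma 4.** *There is a rule assigning to each vertex $v$ of any finite graph $H$ a nonnegative vector $\mu_v$, of total mass $\omega_v\le1$, such that*

*(a) $\mu_v$ is supported on $B_h^H(v)$ and is determined by $v$ and $H[B_{3h}^H(v)]$;*

*(b) $\omega_v=1$ whenever $|B_{3h}^H(v)|\le N$;*

*(c) for every vertex $u$,*
$$\sum_{c\in B_{h+1}^H(u)}d_H(u,c)\max_{v\in B_1^H(u)}|\mu_v(c)-\mu_u(c)|=O(1).$$

### 4.3 The strategy

Call an edge $uv$ of $G'$ *tight* if $A_ux_u+A_vx_v\ge1-\lambda$. Let $H$ be the graph on $I\cap C$ formed by the tight edges, and take its weights $\mu_v$ from lemma 4. Complete them to probability vectors by setting $\chi_v(c)=\mu_v(c)+(1-\omega_v)\mathbf 1_{c=v}$. For $v\in I\cap C$, put
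$$y_v=\lambda\,A_vx_v+(1-\lambda)\sum_c\chi_v(c)\,A'_cx_v\ \in[0,1]. \tag{3}$$
For absent $v\in C$, put $y_v=0$ and $\chi_v=0$. The strategy uses a threshold $\tau\in[0,1]$, which is fixed a priori in section 5.4.

```
BEGIN (*U6*)
  compute y_v by (3) for every v in I ∩ C;
  S2 ← {v in I ∩ C ∩ V2 : y_v > τ};
  S1 ← {u in I ∩ C ∩ V1 : u has no neighbour in S2};
  OUTPUT S1 ∪ S2;
END. (*U6*)
```

**Proposition 1.** *U6 is a strategy of radius $6T$, and $\mathbb Ey_v=\mathbb Ex_v$ for every $v\in C$.*

**Proof.** The output is independent by construction. By (F2) and lemma 4(a), $\chi_v$ is determined by $B_{2T+3h}(v)$, and $y_v$ by $B_{5T+h}(v)$. A ball of $G'$ is determined by the ball of $G[I]$ with the same centre and radius. So radius $5T+h+1\le6T$ suffices.

For $R>4T$, the variable $\chi_v(c)$ is $\mathcal F_c^R$-measurable. It vanishes on cells where $v\notin B_h(c)$, and it is constant on the other cells by (F2). Hence $\mathbb E[\chi_v(c)A'_cx_v]=\mathbb E[\chi_v(c)x_v]$. The sum of these terms over $c$ is $\mathbb Ex_v$, because $x_v=0$ when $v$ is absent. Finally, $\mathbb EA_vx_v=\mathbb Ex_v$. ∎

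## 5 The functional of U6

The vector $y$ has the right mean, but it may violate the edge constraints. For $u\in I\cap C$, let
$$X_u=\max\big(\{0\}\cup\{y_u+y_v-1: uv\text{ an edge of }G'\}\big),$$
and put $X_u=0$ for absent $u$. We shall show that $\sum_{u\in C}\mathbb EX_u=O(P/T)$.

### 5.1 Comparing the forecasts of nearby vertices

We use Burkholder's inequality [4]: if $(d_i)$ is a real martingale difference sequence, $a_i\in[-1,1]$ are constants and $q\ge2$, then $\|\sum a_id_i\|_q\le(q-1)\|\sum d_i\|_q$.

**Lemma 5.** *Let $\bar A$ be $A$ or $A'$. Let $Q$ be a cell of $\mathcal F_u^m$ of positive probability on which $u$ is present; if $\bar A=A'$, such a cell of $\mathcal F_u^{3T}$ is also allowed. Let $f$ take values in $[0,1]$, and put $\xi_c=\bar A_cf-\bar A_uf$. Then*

*(a) for $c\in B_m(u)$ and $q\ge2$,*
$$\mathbb E\big[|\xi_c|^q\mid Q\big]^{1/q}\le 2q\,d(u,c)/T;$$

*(b)*
$$\mathbb E\Big[\max_{c\in B_1(u)}|\xi_c|\ \Big|\ Q\Big]\le\frac1T\Big(1+2\,\frac{\ln(2|B_1(u)|)+h\,\mathrm{Var}(f\mid Q)}{\ln h}\Big).$$

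**Proof.** Work conditionally on $Q$, and write $f_v^R=\mathbb E[f\mid\mathcal F_v^R]$. Let $k=d(u,c)\ge1$. For each radius $R$ used in $\bar A$, (F2) shows that $Q$ is a union of cells of each of the following $\sigma$-algebras, and that on $Q$
$$\mathcal F_u^{R-k}\subseteq\mathcal F_c^R\subseteq\mathcal F_u^{R+k}.$$
Put $D_R^c=f_c^R-f_u^{R-k}$. Then
$$T\xi_c=\sum_RD_R^c+\sum_R(f_u^{R-k}-f_u^R). \tag{4}$$
The last sum telescopes and has absolute value at most $k$.

Split the first sum into $2k$ classes according to $R$ modulo $2k$. Each class consists of every other increment of the martingale of $f$ along the filtration
$$\mathcal F_u^{R-k}\subseteq\mathcal F_c^R\subseteq\mathcal F_u^{R+k}\subseteq\mathcal F_c^{R+2k}\subseteq\cdots.$$
By Burkholder's inequality, its sum has $q$-norm at most $q-1$. Since $2k(q-1)+k\le2kq$, this proves (a).

For (b) we have $k=1$. Put $D_R^u=0$, and fix one of the two classes. Let $s_c$ be the running sum of the $D_R^c$ in that class, and put
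$$w_R=\mathbb E\big[(f_u^{R+1}-f_u^{R-1})^2\mid\mathcal F_u^{R-1}\big].$$
The sum of the $w_R$ over the class has mean at most $\mathrm{Var}(f\mid Q)$.

Given $\mathcal F_u^{R-1}$, each $D_R^c$ has mean zero and, by Jensen's inequality, second moment at most $w_R$. Since $h^D\le1+D\ln h+hD^2$ for $|D|\le1$, we get
$$\mathbb E\big[h^{\pm D_R^c}\mid\mathcal F_u^{R-1}\big]\le1+hw_R.$$
By concavity of the logarithm, the potential $\ln\sum_{c\in B_1(u)}(h^{s_c}+h^{-s_c})$ therefore increases by at most $hw_R$ in conditional mean at step $R$. It starts at $\ln(2|B_1(u)|)$ and is always at least $\ln h\cdot\max_c|s_c|$. Adding the bounds for the two classes in (4) gives (b). ∎

For present $u\in C$, let
$$M_u=\max\big\{|\bar A_cx_w-\bar A_ux_w|:\ c,w\in B_m(u),\ \bar A\in\{A,A'\}\big\},$$
and put $M_u=0$ for absent $u$.

**Corollary 1.** $\mathbb EM_u^2=O(p_uh^6/T^2)$ *and* $\mathbb EM_u=O(p_uh^3/T)$.

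**Proof.** Condition on a nonempty ball $B_m(u)$, of size $n$, and take $q=2+\ln n$. The maximum has at most $2n^2$ terms. By lemma 5(a),
$$\|M_u\|_2\le\|M_u\|_q\le(2n^2)^{1/q}\,2qm/T=O\big(h(2+\ln n)/T\big).$$
By lemma 3, given that $u$ is present, the expected number of simple paths of length $k$ from $u$ in $G'$ is at most $K^k$. So $\mathbb E[n\mid u\in I]\le(K+1)^m$. The function $(2+\ln n)^2$ is concave for $n\ge1$, whence $\mathbb E[M_u^2\mid u\in I]=O(h^4\ln^2h/T^2)$. Both bounds follow. ∎

### 5.2 Vertices tied to many others

Let $\mathcal L_u$ be the event that $u$ is present and $|B_m^H(u)|>N$. Write $\sigma_u^R=\mathrm{Var}(x_u\mid\mathcal F_u^R)$. The next lemma says that, on $\mathcal L_u$, little uncertainty about $x_u$ typically remains when the late forecasts begin.

**Lemma 6.** $\sum_{u\in C}\mathbb E[\mathbf 1_{\mathcal L_u}\sigma_u^{3T}]=O(P/h)$.

**Proof.** For an edge $e=ww'$ of $G$, put $g_e=1-x_w-x_{w'}\ge0$. Since $x_u\in[0,1]$,
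$$|\mathrm{Cov}(x_u,g_e\mid\mathcal F_u^R)|\le\mathbb E[g_e\mid\mathcal F_u^R].$$
If $e_1,\dots,e_k$ is a path of $G$ from $u$ to $c$, then $x_u$ differs by a constant from $(-1)^kx_c+\sum_i(-1)^ig_{e_i}$. Consequently,
$$\sigma_u^R\le|\mathrm{Cov}(x_u,x_c\mid\mathcal F_u^R)|+\sum_i\mathbb E[g_{e_i}\mid\mathcal F_u^R]. \tag{5}$$
This holds simultaneously for all paths of $G$, so the path may be chosen according to the outcome.

On $\mathcal L_u$, apply (5) to a shortest path of $H$ from $u$ to each $c\in B_m^H(u)$. Every edge $e$ of such a path is tight and lies in $B_m(u)$, so $A_ug_e\le\lambda+2M_u$. Put $\bar\sigma_u=\frac1T\sum_{R=T+1}^{2T}\sigma_u^R$. Average (5) over these radii and over the more than $N$ vertices $c$. By (F1) and lemma 2,
$$\bar\sigma_u\le\frac LN\,A_uJ_u+m(\lambda+2M_u)\qquad\text{on }\mathcal L_u.$$
Using (2) and corollary 1,
$$\sum_{u\in C}\mathbb E[\mathbf 1_{\mathcal L_u}\bar\sigma_u]\le\frac{L^2P}{N}+m\lambda P+O\Big(\frac{h^4P}{T}\Big)=O\Big(\frac P{h^2}\Big). \tag{6}$$

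We now split $\mathcal L_u$ into two parts. Where $\bar\sigma_u>1/h$, we have $\sigma_u^{3T}\le1\le h\bar\sigma_u$. By (6), these parts contribute $O(P/h)$ in total.

Where $\bar\sigma_u\le1/h$, there is a first $R\in(T,2T]$ with $\sigma_u^R\le1/h$. Let $\mathcal E_R$ be the event that $u$ is present and $R$ is the first radius in this range with $\sigma_u^R\le1/h$. These events are disjoint, and $\mathcal E_R\in\mathcal F_u^R$. Since $\mathbb E[\sigma_u^{3T}\mid\mathcal F_u^R]\le\sigma_u^R$, this part contributes at most
$$\sum_R\mathbb E[\mathbf 1_{\mathcal E_R}\sigma_u^R]\le p_u/h.$$
Summing over $u$ completes the proof. ∎

### 5.3 Bounding the violations

**Proposition 2.** $\sum_{u\in C}\mathbb EX_u=O(P/T)$.

**Proof.** Let $uv$ be an edge of $G'$. By (3), $y_u+y_v-1=\lambda a+(1-\lambda)a'$, where
$$a=A_ux_u+A_vx_v-1,\qquad a'=\sum_c\chi_u(c)A'_cx_u+\sum_c\chi_v(c)A'_cx_v-1.$$
All vertices $c$ occurring here lie in $B_m(u)$, and $x_u+x_v\le1$ identically. Replacing each forecast by that of $u$ gives $a\le M_u$ and $a'\le2M_u$.

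*If $uv$ is not tight*, then $a<-\lambda$, and so
$$y_u+y_v-1\le2M_u-\lambda^2\le M_u^2/\lambda^2.$$

*If $uv$ is tight*, put $\xi_c=A'_cx_u-A'_ux_u$. We have $x_v\le1-x_u$ and $\xi_u=0$, and both $\chi_u$ and $\chi_v$ have mass 1. Hence
$$a'\le\sum_c(\chi_u(c)-\chi_v(c))\,\xi_c=\sum_c(\mu_u(c)-\mu_v(c))\,\xi_c-(1-\omega_v)\,\xi_v.$$
Since $v$ is adjacent to $u$ in $H$, lemma 4(b) shows that $\omega_v=1$ unless $\mathcal L_u$ holds.

Combining the two cases, for present $u$,
$$X_u\le\frac{M_u^2}{\lambda^2}+\lambda M_u+\sum_c|\xi_c|\max_{v\in B_1^H(u)}|\mu_v(c)-\mu_u(c)|+\mathbf 1_{\mathcal L_u}\max_{c\in B_1(u)}|\xi_c|. \tag{7}$$

By corollary 1 and $T=h^{12}$, each of the first two terms has mean $O(p_u/T)$.

For the other two, condition on $\mathcal F_u^{3T}$. This determines $\mathcal L_u$, the graph $H[B_m^H(u)]$ and all the weights in (7). By lemma 5(a), for $c\in B_{h+1}^H(u)$ the conditional mean of $|\xi_c|$ is at most $4d(u,c)/T\le4d_H(u,c)/T$. Lemma 4(c) then bounds the mean of the third term by $O(p_u/T)$.

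Finally, $\mathbb E[\ln(2|B_1(u)|)\mid u\in I]\le\ln(2K+2)=O(\ln h)$. By lemma 5(b), the mean of the fourth term is
$$O\Big(\frac{p_u}{T}+\frac hT\,\mathbb E[\mathbf 1_{\mathcal L_u}\sigma_u^{3T}]\Big).$$
Summing over $u$ and applying lemma 6 proves the proposition. ∎

### 5.4 Proof of theorem 2

Fix $I$ and draw $\tau$ uniformly from $[0,1]$. A vertex $v\in I\cap C\cap V_2$ is selected with probability $y_v$. A vertex $u\in I\cap C\cap V_1$ is selected with probability $1-\max_v y_v\ge y_u-X_u$. Here the maximum is over its neighbours in $G'$, and is 0 if there are none.

Thus, for some fixed $\tau$, the functional of U6 is at least $\sum_{v\in C}(\mathbb Ey_v-\mathbb EX_v)$. By propositions 1 and 2, lemma 3 and (1),
$$\mathrm{OPT}_{6T}(G)\ge\mathrm{REOPT}(G)-O(P/T)\ge\big(1-O(1/T)\big)\mathrm{REOPT}(G).$$
For large $r$, take the largest $h$ with $6h^{12}\le r$. Then $T\ge r/(6\cdot2^{12})$. The finitely many remaining values of $r$ are covered by enlarging $c_0$. ∎

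## 6 The limits of bounded radius

### 6.1 In bipartite graphs

**Theorem 3.** *For every $r\ge0$ there is a path, with probabilities in $\{1/2,1\}$, such that*
$$\mathrm{OPT}_r(G)\le\Big(1-\frac1{4r+7}\Big)\mathrm{REOPT}(G).$$

**Proof.** Take the path $v_0,\dots,v_{2r+3}$. Give its two ends probability $1/2$ and all other vertices probability 1. Then $\mathrm{REOPT}(G)=r+7/4$.

If $v_0$ is the only present end, the unique optimum consists of the vertices of even index. If $v_{2r+3}$ is the only present end, it consists of those of odd index. The vertex $v_{r+1}$ has the same ball of radius $r$ in both cases. So a strategy of radius $r$ loses at least one vertex in one of them, and each has probability $1/4$. ∎

### 6.2 In general graphs

**Theorem 4.** *Fix $r\ge0$ and $p\in(0,1]$. The infimum of $\mathrm{OPT}_r(G)/\mathrm{REOPT}(G)$, over all graphs with all vertex probabilities equal to $p$, is $p$.*

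**Proof.** U1 applied to a maximum independent set has functional $p\,\alpha^*(G)\ge p\,\mathrm{REOPT}(G)$.

For the converse we use, as in [6], an expander on which different solutions cannot be glued cheaply. Fix $\delta>0$. For large $n$, there is a graph $F$ on $n$ vertices with maximum degree at most $\ln^2n$ in which any two disjoint sets of size at least $\delta n$ are joined by an edge. Indeed, by union bounds, the random graph with edge probability $(\ln n)/n$ has both properties with probability tending to 1.

Let $G$ have vertex set $V(F)\times\{1,\dots,\ell\}$. Join $(a,j)$ to $(a',j')$ when $j\ne j'$ and $d_F(a,a')\le1$. Each layer $V(F)\times\{j\}$ is independent. For large $\ell$, some layer is entirely present with probability at least $1-\delta$, so $\mathrm{REOPT}(G)\ge(1-\delta)n$.

Let U have radius $r$, and put $S_j=\{a:(a,j)\in\mathrm U(I)\}$. These sets are disjoint, and no edge of $F$ joins two of them. It follows that
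$$|\mathrm U(I)|\le\max_j|S_j|+2\delta n. \tag{8}$$
Otherwise, collect the sets one at a time until their union first has size at least $\delta n$. The remaining sets would also contain at least $\delta n$ vertices, contrary to the choice of $F$.

The event $a\in S_j$ depends only on the presence of vertices whose first coordinate is within distance $r$ of $a$ in $F$. Two such events are therefore independent when $d_F(a,a')>2r$. With $b=(1+\ln^2n)^{2r}$, this gives $\mathrm{Var}|S_j|\le b\,\mathbb E|S_j|$. Also $\mathbb E|S_j|\le pn$ and $\sum_j\mathbb E|S_j|\le n$. Hence
$$\mathbb E\max_j|S_j|\le pn+\Big(\sum_j\mathrm{Var}|S_j|\Big)^{1/2}\le pn+\sqrt{bn}.$$
By (8), the ratio is at most $(p+2\delta+\sqrt{b/n})/(1-\delta)$. Let $n\to\infty$ and then $\delta\to0$. ∎

## 7 Conclusions

In bipartite graphs with independently present vertices, radius $\Theta(1/\varepsilon)$ is necessary and sufficient, in the worst case, to obtain a fraction $1-\varepsilon$ of the value of re-optimization. Table 1 collects the results.

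**Table 1.** Worst-case ratios against re-optimization.

| Instances | Strategies | Ratio |
|---|---|---|
| Bipartite, arbitrary probabilities | Any of U1, …, U5, with its best a priori solution | $1/2$ |
| Bipartite, arbitrary probabilities | Best strategy of radius $r\ge1$ | $1-\Theta(1/r)$ |
| General, identical probabilities $p$ | Best strategy of any fixed radius | $p$ |

The constant $c_0$ given by our proof is very large, and we have not tried to reduce it. We leave open its best value, and whether the rate $1/r$ can be attained with a priori data and local rules computable in polynomial time.

## References

[1] S. Aaronson. The complexity of agreement. *Proc. STOC*, 2005.

[2] D. J. Bertsimas, P. Jaillet and A. R. Odoni. A priori optimization. *Operations Research* 38, 1990.

[3] J. van den Brand, I. L. Gørtz, C. Pabbaraju, D. Panigrahi, C. Stein, M. Stouras, O. Svensson and A. Vakilian. An optimal algorithm for stochastic vertex cover. arXiv:2603.27795, 2026.

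[4] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 1984.

[5] K. Censor-Hillel, A. Dudeja and G. Giakkoupis. Distributed stochastic graph algorithms. arXiv:2605.21248, 2026.

[6] M. Göös and J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. *Distributed Computing* 27, 2014. arXiv:1205.4605.

[7] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM* 63, 2016.

[8] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae* 160, 2005.

[9] C. Murat and V. Th. Paschos. A priori optimization for the probabilistic maximum independent set problem. Cahier du LAMSADE 166, 2000.

[10] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.

[11] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. arXiv:1904.03248, 2019.

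[12] *Settling the query complexity of weighted stochastic matching.* arXiv:2612.26918, 2026.

## A Proof of lemma 4

All distances and balls in this appendix are those of $H$.

### A.1 Defining the weights

Call $v$ *crowded* if $|B_{h+1}(v)|>N$. Let $\rho(v)$ be the distance from $v$ to the set of crowded vertices, possibly infinite, and put
$$\omega_v=\varphi\big(\rho(v)/h-1\big).$$

For $\beta\in[h^{-1/2},1]$, put
$$g_v^\beta(c)=e^{-\beta d(v,c)}\,\mathbf 1_{d(v,c)\le h},\qquad Z_v(\beta)=\sum_cg_v^\beta(c)\ge1,\qquad \kappa_v^\beta=g_v^\beta/Z_v(\beta).$$
Average these probability vectors over the scales $\beta$:
$$\kappa_v=\frac2{\ln h}\int_{h^{-1/2}}^1\kappa_v^\beta\,\frac{d\beta}\beta,\qquad \mu_v=\omega_v\kappa_v.$$

The value $\omega_v$ depends only on the crowded vertices within distance $2h-1$ of $v$, and it equals 1 if there are none. The ball of radius $h+1$ about any vertex within that distance lies in $B_{3h}(v)$. This proves (a) and (b).

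### A.2 Bounding their variation

If $u$ is crowded, then $\mu_v=0$ for all $v\in B_1(u)$, and (c) holds. Assume therefore that $|B_{h+1}(u)|\le N$. Put $\eta=e^{-(h-1)/\sqrt h}$. For large $h$, we have $N\eta\le1/(h+1)\le\beta$.

Let $v\in B_1(u)$, and omit $\beta$ from the notation for $g$ and $Z$. If $d(u,c)\le h-1$, then $g_v(c)/g_u(c)\in[e^{-\beta},e^\beta]$. Otherwise both values lie in $[0,\eta]$, and both vanish outside $B_{h+1}(u)$. Hence
$$|g_v(c)-g_u(c)|\le2\beta g_u(c)+\eta,\qquad g_u(c)\le e\,g_v(c)+\eta.$$
Summing over $c\in B_{h+1}(u)$ gives $|Z_v-Z_u|\le3\beta Z_u$ and $Z_u\le4Z_v$. Therefore
$$|\kappa_v^\beta(c)-\kappa_u^\beta(c)|\le\frac{|g_v(c)-g_u(c)|}{Z_v}+\kappa_u^\beta(c)\,\frac{|Z_v-Z_u|}{Z_v}\le20\beta\,\kappa_u^\beta(c)+\eta.$$

The right side does not depend on $v$. Moreover,
$$\sum_cd(u,c)\,\kappa_u^\beta(c)=-\frac{d}{d\beta}\ln Z_u(\beta),\qquad 1\le Z_u(\beta)\le N.$$
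Integrating over $\beta$, we obtain
$$\sum_{c\in B_{h+1}(u)}d(u,c)\max_{v\in B_1(u)}|\kappa_v(c)-\kappa_u(c)|\le\frac{40\ln N}{\ln h}+(h+1)N\eta\le2041.$$

Finally, $|\omega_v-\omega_u|\le1/h$, so
$$|\mu_v(c)-\mu_u(c)|\le|\kappa_v(c)-\kappa_u(c)|+\kappa_u(c)/h.$$
Since $\kappa_u$ is a probability vector supported on $B_h(u)$, the last term adds at most 1 to the sum in (c). ∎
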